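# Three Batches of Subspaces Give the Optimal Trade-off between Convergence Rate and Computational Budget in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The acquisition step of Bayesian optimisation in $D$ dimensions becomes cheaper when it is restricted to $n$ subspaces of dimension $d$. For stationary Gaussian priors with a standard gradient condition, Tran-The et al. (2020) showed that this restriction adds $\mathcal O^*(Tn^{-1/(D-d)})$ to the cumulative regret after $T$ rounds. We determine the optimal exponent under the same condition. Our algorithm draws its subspaces in three batches and adds only $\mathcal O^*(Tn^{-2/(D-d)})$, so it reaches the earlier guarantee with about the square root of the budget. We prove that no method using $n$ affine subspaces has a better exponent over this class of priors, however adaptively it chooses them. Three batches are also necessary: the optimal terms for one and two batches are $Tn^{-1/(D-d)}$ and $Tn^{-3/(2(D-d))}$, up to logarithms. The upper bounds rest on a two-sided description of the near-optimal set of a stationary Gaussian process in terms of second differences.

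## 1 Introduction

Bayesian optimisation (BO) maximises an expensive function by repeatedly maximising an acquisition function built from a Gaussian process (GP) posterior. This inner problem is non-convex and has the full dimension $D$. A regret bound for large $D$ should therefore account for the effort spent on it.

Some methods reduce this effort by assuming a low effective dimension (Wang et al. 2013) or an additive objective (Kandasamy et al. 2015). Others search on low-dimensional subspaces without such assumptions (Kirschner et al. 2019). The MS-UCB algorithm of Tran-The et al. (2020) adds about $t^\alpha$ random $d$-dimensional subspaces in round $t$, so it holds $n\asymp T^{\alpha+1}$ of them at time $T$. For fixed $D$ and $\alpha<D-d-1$, their main theorem gives
$$R_T\le \mathcal O^*\big(\sqrt{dT\gamma_T}+Tn^{-1/(D-d)}\big),\tag{1}$$
where $\gamma_T$ is the maximum information gain.

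Later work has mostly improved the first term, assuming exact maximisation over the whole domain. Following Scarlett (2018), regret $\mathcal O^*(\sqrt T)$ is now known for squared exponential kernels and for Matérn kernels with $\nu>2$ (Iwazaki 2025; Takeno and Iwazaki 2026; Zheng 2026). For the second term, Kim et al. (2025) obtain the same exponent as (1), with $d=0$, for random candidate points in the frequentist setting. Shekhar and Javidi (2018) refine the candidates adaptively. Their bounds involve the near-optimality dimension of the path, which they bound in general by $D$. *These results leave open how small the second term can be, and how often the subspaces must be adapted to the data.*

We answer both questions. We keep the subspaces and the query rule of MS-UCB, and change where the subspaces are drawn. Our contributions are:

- An algorithm that opens $n$ subspaces in $p$ batches and, under the assumption of (1), has regret $\mathcal O^*(\sqrt{dT\gamma_T}+Tn^{-c_p/(D-d)})$, where
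$$c_1=1,\qquad c_2=\tfrac32,\qquad c_p=2\quad(3\le p\le\infty).$$
- A lower bound showing that every $c_p$ is optimal. It allows subspaces of any orientation and noiseless observations.
- Faster rates for functions with an effective subspace and for smooth kernels. In the smooth case, $T^{\theta}$ subspaces give regret $\mathcal O^*(\sqrt T)$ for any fixed $\theta>0$.

## 2 Preliminaries

Let $\mathcal X=[-1,1]^D$, $1\le d<D$ and $m=D-d$. Distances and $|\cdot|$ refer to the sup norm. The objective is a continuous path $f\sim\mathcal{GP}(0,k)$. The kernel is known, stationary and non-constant, with $k(0)\le1$. We write
$$k(u)=\int\cos\langle\omega,u\rangle\,\Lambda(d\omega),$$
where $\Lambda$ is the symmetric spectral measure. A query $x_t$ returns $f(x_t)$ plus independent Gaussian noise of variance $\sigma^2>0$. Put
$$f^*=\max_{\mathcal X}f,\quad r_t=f^*-f(x_t),\quad R_T=\sum_{t\le T}r_t,\quad \mathcal N(\epsilon)=\{x\in\mathcal X:f(x)\ge f^*-\epsilon\}.$$
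Unless stated otherwise, $\mathcal O^*$ hides powers of $\log(nT)$ and constants that do not depend on $n$ or $T$.

### Bayesian Optimization

Let $\mu_{t-1}$ and $\sigma_{t-1}$ be the posterior mean and standard deviation before round $t$. The acquisition function is $a_t=\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$. For any $T$ points with kernel matrix $\mathbf K$, Srinivas et al. (2012, Lemmas 5.3 and 5.4) show that
$$\sum_{t\le T}\log\big(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\big)=\log\det(I+\sigma^{-2}\mathbf K),\qquad 4\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T.\tag{2}$$
Here $\gamma_T$ is half the largest such log-determinant, and $C_1=8/\log(1+\sigma^{-2})$.

We also use two classical facts (Bogachev 1998, Chapter 2).

- **Fernique's theorem.** The norm of a Gaussian element of a separable Banach space has a sub-Gaussian tail.
- **The Cameron–Martin formula.** Let $\psi$ have norm $s$ in the reproducing kernel Hilbert space (RKHS) of $f$. There is a centred Gaussian variable $\xi$ of variance $s^2$ such that, for all real $\kappa$ and measurable $A$,
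$$\mathbb P(f-\kappa\psi\in A)=\mathbb E\big[\mathbf 1_A(f)\,e^{-\kappa\xi-\kappa^2s^2/2}\big].\tag{3}$$

## 3 Proposed Method

### Subspace Description

**Definition 1.** An *$(n,p)$-strategy* opens at most $n$ affine subspaces of dimension $d$, in at most $p$ batches. It queries only points of $\mathcal X$ on open subspaces. The first batch is independent of $f$. The timing and content of later batches may depend on all earlier observations. We allow $p=\infty$.

MS-UCB draws its subspaces independently of the data, so up to time $T$ it is an $(n,1)$-strategy.

Our algorithm uses the same parallel subspaces as MS-UCB. Write $x=(z,y)$ with $z\in\mathcal Z=[-1,1]^m$, and let $\Pi x=z$. To *open* $z$ is to open $\{z\}\times[-1,1]^d$.

Later batches are drawn from sets defined by
$$\rho(u)=\big\|1-\cos\langle\cdot,u\rangle\big\|_{L^2(\Lambda)}=\big(\tfrac32k(0)-2k(u)+\tfrac12k(2u)\big)^{1/2}.$$
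The second difference $f(x+u)-2f(x)+f(x-u)$ has standard deviation $2\rho(u)$.

The maximiser may lie on the boundary, and $f$ may be constant in some directions. Let $V$ be the span of the support of $\Lambda$, and let $d_e=\dim V$. For a face $F$ of $\mathcal X$, possibly $\mathcal X$ itself, let $E_F$ be its space of directions. Call $F$ *regular* if $E_F\cap V^\perp=\{0\}$. A regular face has dimension at most $d_e$, and its subfaces are regular.

**Lemma 1.**

1. The function $\sqrt\rho$ is even and subadditive.
2. For each $x\in\mathcal X$ there is a point $\bar x$ in a regular face with $\bar x-x\in V^\perp$. Almost surely, $f(\bar x)=f(x)$ for all such pairs.
3. There are $c_0,\eta_0>0$ such that $\rho(u)\ge c_0|u|^2$ whenever $F$ is regular, $u\in E_F$ and $|u|\le\eta_0$.

*Proof.* Part 1 follows from $\sqrt{2\rho(u)}=\|e^{i\langle\cdot,u\rangle}-1\|_{L^4(\Lambda)}$.

For part 2, suppose that the smallest face $F$ containing $x$ is not regular. Move along $E_F\cap V^\perp$ to a smaller face, and repeat. Increments of $f$ along $V^\perp$ have variance zero, so by continuity they vanish simultaneously.

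For part 3, choose $H$ so that the support of $\Lambda$ inside $\{\|\omega\|_1<H\}$ spans $V$. Since $\Lambda$ has mass at most one, $|u|\le1/H$ implies
$$\rho(u)\ge\tfrac14\int_{\|\omega\|_1<H}\langle\omega,u\rangle^2\,\Lambda(d\omega).$$
This quadratic form is positive definite on $E_F$ for each regular $F$. ∎

For a regular face $F$, let $m_F=\dim\Pi F$ and define
$$B_F(\epsilon)=\{u\in E_F:\rho(u)\le\epsilon,\ |u|\le\sqrt\epsilon\},\qquad v_F(\epsilon)=\operatorname{vol}\big(\Pi B_F(\epsilon)\big).$$
The volume is $m_F$-dimensional, normalised so that $\Pi F$ has volume one. In particular, $v_F\equiv1$ if $m_F=0$.

### The Proposed Algorithm

Fix a finite $p$, a budget $n\ge p3^m$ and $\delta\in(0,1)$. Set
$$N=\lfloor n/(p3^m)\rfloor,\qquad \ell=\log n,\qquad K=\ell^7.$$
Let $\Theta$ be the set of powers of two in $[n^{-2p},1]$. Each regular face $F$ receives tolerances that depend only on the kernel and these parameters:
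$$\theta_1(F)=\min\big(\{1\}\cup\{\theta\in\Theta:Nv_F(\theta)\ge\ell\}\big),$$
$$\theta_{j+1}(F)=\min\big(\{\theta_j(F)\}\cup\{\theta\in\Theta:Nv_F(\theta)\ge\ell\,v_F(K^3\theta_j(F))\}\big).$$
Let $\theta_0=\max_F\theta_1(F)$. With $a,b$ from Assumption 1 below, set
$$\tau_t=\big\lceil t^2db\sqrt{\log(4Da/\delta)}\,\big\rceil,\qquad \beta_t=2\log(14t^2n\tau_t^d/\delta),\qquad w_t=2\sqrt{\beta_t}\,\sigma_{t-1}(x_t)+t^{-2}.$$

**Algorithm 1 (Re-centred MS-UCB).** Draw $N$ uniform points from each of the $3^m$ faces of $\mathcal Z$, open them, and set $j=1$. Then, for $t=1,2,\dots$:

1. Query a maximiser $x_t$ of $a_t$ over all open subspaces.
2. If this is the first round with $w_t\le K\theta_0$, take a point $\bar x$ for $x_t$ as in Lemma 1(2). Let $F$ be the face obtained by fixing at $\pm1$ the coordinates of $\bar x$ within $1/\ell$ of $\pm1$. Put $W=\{x\in F:|x-\bar x|\le1/\ell\}$.
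3. If $F$ has been chosen, $j<p$ and $w_t\le K\theta_j(F)$, form
$$\mathcal R=\{x\in W:\rho(x-x_t)\le8K^2\theta_j(F)\}.$$
Open $N$ uniform points of $\Pi\mathcal R$, or none if this set has volume zero in $\Pi F$. Increase $j$ by one.

The face in step 2 is a subface of a regular face, so it is regular. At most $3^mN+(p-1)N\le n$ subspaces are opened. Algorithm 1 is therefore an $(n,p)$-strategy.

Shrinking the search region is an established idea (de Freitas et al. 2012). So is refining when the posterior width falls below the discretisation error (Shekhar and Javidi 2018). Here the shape of $\mathcal R$ is what makes two refinements enough.

## 4 Convergence Analysis

We use the assumption of Tran-The et al. (2020). Taking $a,b\ge1$ loses no generality.

**Assumption 1.** The paths of the stationary process $f$ are differentiable, and there are $a,b\ge1$ such that $\mathbb P(\sup_{\mathcal X}|\partial_if|>L)\le ae^{-(L/b)^2}$ for all $L>0$ and $i\le D$.

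Integrating this tail gives $\mathbb E\sup|\partial_if|^2\le b^2(1+\log a)$. Fatou's lemma, applied to the variances of difference quotients, gives the same bound for $\int\omega_i^2\,d\Lambda$. Since $1-\cos s\le|s|$, we obtain
$$\rho(u)\le b_1|u|,\qquad b_1=Db\sqrt{1+\log a}.\tag{4}$$

Let $\Delta_j$ be $f^*$ minus the maximum of $f$ on the first $j$ batches. In a round that starts with $j$ open batches,
$$r_t=\underbrace{\Delta_j}_{\text{Term 1}}+\underbrace{f^*-\Delta_j-f(x_t)}_{\text{Term 2}}.$$
Term 2 is handled by the usual confidence bounds.

**Lemma 2 (Bounding Term 2).** With probability at least $1-\delta/2$, the function $f$ is Lipschitz with constant $Db\sqrt{\log(4Da/\delta)}$, and Term 2 is at most $w_t$ in every round.

Term 1 requires the following lemma. It places the near-optimal set between two $\rho$-balls whose levels differ by logarithmic factors, with the inner ball truncated by the boundary.

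**Lemma 3 (Shape of the near-optimal set).** Let $\epsilon,\delta\in(0,\frac12]$ and $M=D\log(abD/(\epsilon\delta))$. For an absolute constant $C$, each statement below holds with probability at least $1-\delta$.

- (a) All $x,x'\in\mathcal N(\epsilon)$ satisfy $\rho(x-x')\le CM^4\epsilon/\delta$.
- (b) For every maximiser $x^*$ and every $u$ with $x^*\pm u\in\mathcal X$ and $\rho(u)\le\epsilon$, we have $x^*+u\in\mathcal N(CM\epsilon)$.

The closest results are by Ota (2026), who bounds the diameter of $\mathcal N(\epsilon)$ in the canonical metric of a general GP, and Zheng (2026), who counts the near-optimal cells of side $\sqrt\epsilon$ for smooth kernels. The function $2\rho$ dominates the squared canonical metric and can be polynomially larger. Working with $\rho$ gives the matching inner inclusion (b), which the third batch needs.

The proof of (a) adapts two known devices. One is the counting of subset sums, as for dissociated sets in additive combinatorics (Chang 2002). The other is a shift of the function at its own maximiser, as in Ta-Shma's (2015) proof of the isolation lemma. Dieker and Yakir (2014) use a related Gaussian change of measure.

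**Lemma 4 (Bounding the tolerances).** Let $h=(\ell/N)^{1/\min\{m,d_e\}}$. For large $n$, every regular face satisfies
$$\theta_1(F)\le2b_1h,\qquad \theta_p(F)\le16b_1^2K^9h^{c_p}.$$

**Lemma 5 (Bounding Term 1).** Let $n$ be large enough in terms of $k,a,b,D,p,\delta$. Outside an event of probability $\delta/2$, the event of Lemma 2 implies the following. First, $\Delta_1\le K\theta_0\le\frac12$. Second, once $F$ has been chosen, $\Delta_j\le K\theta_j(F)$ for every open batch $j$.

These lemmas give our main upper bound. The remaining proofs are in the Supplementary Material.

**Theorem 1.** Under Assumption 1, there is a constant $C=C(k,a,b,D,p,\delta)$ with the following property. For every $n\ge p3^m$, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $T$,
$$R_T\le2\sqrt{C_1\beta_TT\gamma_T}+C\big(1+Tn^{-c_p/(D-d)}\log^{72}n\big).$$
In particular, three batches and $n\asymp T^{\alpha+1}$ give
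$$R_T\le\mathcal O^*\Big(\sqrt{dT\gamma_T}+T^{1-\frac{2(\alpha+1)}{D-d}}\Big).$$

The same algorithm does better on easier priors.

**Theorem 2 (Effective subspaces and smooth kernels).** Let Assumption 1 hold.

- (a) Theorem 1 holds with $\min\{D-d,d_e\}$ in place of $D-d$.
- (b) Suppose that $\int|\omega|^4\,d\Lambda<\infty$, as for squared exponential kernels and Matérn kernels with $\nu>2$. For each $T$, with probability at least $1-2\delta$,
$$R_T\le\mathcal O^*\big(\sqrt T+Tn^{-2p/(D-d)}\big).$$

Over the whole class of priors, the exponents of Theorem 1 cannot be improved.

**Theorem 3 (Lower bound).** For all $1\le d<D$, there are a kernel satisfying Assumption 1 and a constant $C$ with the following property. For each $p\in\{1,2,\dots,\infty\}$, there are infinitely many $n$ such that every $(n,p)$-strategy satisfies
$$\mathbb P\Big(R_T\ge Tn^{-c_p/(D-d)}(\log n)^{-C}\ \text{ for all }T\Big)\ge0.9.$$
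This holds even if opening a subspace reveals $f$ on all of it without noise.

## 5 Discussion

**On the Number of Subspaces.** To bring its second term down to $T\epsilon$, the bound (1) needs about $\epsilon^{-(D-d)}$ subspaces. Theorem 1 needs about $\epsilon^{-(D-d)/2}$. The case $p=1$ of Theorem 3 shows that a sharper analysis of MS-UCB could not give this saving. Neither could another data-independent sampling distribution.

**On the Number of Batches.** Quadratic growth around the maximiser turns accuracy $\epsilon$ into accuracy $\sqrt\epsilon\,n^{-1/m}$ in one batch. Iterating gives the exponents $1,\frac32,\frac74,\dots$, so that argument needs order $\log\log n$ batches to reach the optimal rate. Lemma 3 allows a shortcut. If the second batch improves the tolerance by more than a logarithmic factor, the remaining search region has relative volume about $1/n$. If it does not, the first batch already had accuracy about $n^{-2/m}$.

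**On the Computation Complexity.** As in Tran-The et al. (2020), the budget counts exact $d$-dimensional maximisations, at most $n$ per round. Computing $v_F$ and sampling from $\Pi\mathcal R$ require no acquisition values, but we do not bound their cost for a general kernel. The constant in Theorem 1 is also not explicit. A variant with more batches avoids both issues under a mild condition. By Lemma 1(3) and compactness, that condition holds whenever $\Lambda$ has a density.

**Proposition 1.** Let Assumption 1 hold, and suppose that $\rho(u)\ge c_0|u|^2$ for all $|u|\le2$, where $0<c_0\le1$. Let $n\ge4$ and $p=1+\lceil\log_2\log_2n\rceil$. There is an $(n,p)$-strategy whose batches are regular grids in boxes and which, with probability at least $1-\delta$, satisfies for all $T$
$$R_T\le2\sqrt{C_1\beta_TT\gamma_T}+\mathcal O^*\Big(Db+\frac{D^6b^2}{c_0\delta}\,Tn^{-2/(D-d)}\Big).$$
Here $\mathcal O^*$ hides only an absolute constant and an absolute power of $\log(abDn/\delta)$.

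**On the Scope of Optimality.** Theorem 3 concerns the subspace term, for one hard kernel along a sequence of budgets. Individual kernels can be easier, as Theorem 2 shows. We do not claim that the information-gain term or the logarithmic factors are optimal, and we report no experiments.

## 6 Conclusion

We have determined the worst-case price of restricting Bayesian optimisation to $n$ low-dimensional subspaces, under the assumption used for MS-UCB. Up to logarithms, the price per round is $n^{-1/(D-d)}$ with one batch, $n^{-3/(2(D-d))}$ with two, and $n^{-2/(D-d)}$ with three or more. It remains open whether the three-batch rate can be attained by a sampler that is efficient for every kernel.

# Supplementary Material

## A Proof for Lemma 2

This is the argument of Srinivas et al. (2012), with a union bound over the open subspaces. With probability at least $1-\delta/4$, all partial derivatives are bounded by $b\sqrt{\log(4Da/\delta)}$. Place a regular grid of $\tau_t^d$ cell centres on each open subspace. The best grid value is then within $t^{-2}$ of the best value on the open subspaces.

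These grids and $x_t$ are determined by past observations and by randomness independent of $f$. Together they have at most $2n\tau_t^d$ points. Conditionally on the past, the inequality $|f-\mu_{t-1}|\le\sqrt{\beta_t}\sigma_{t-1}$ fails at one of these points with probability at most $\delta/(7t^2)$. These probabilities sum to less than $\delta/4$.

On the remaining event, every grid point $x$ satisfies
$$f(x)\le a_t(x)\le a_t(x_t)\le f(x_t)+2\sqrt{\beta_t}\,\sigma_{t-1}(x_t).$$
Adding the grid error $t^{-2}$ proves the lemma. ∎

## B Proof for Lemma 3

Let $L_0=Db\sqrt{\log(3Da/\delta)}$, so that $L_0\ge b_1$. With probability at least $1-\delta/3$, the function $f$ is $L_0$-Lipschitz. Take a grid $G\subset\mathcal X$ of $\lceil L_0/\epsilon\rceil^D$ points such that each $x\in\mathcal X$ has a point $\tilde x\in G$ within distance $\epsilon/L_0$.

Choose an integer $Q\le CM$ with $2^Q>(1+16Qb_1/\epsilon)^D$. Set
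$$L=\sqrt{2\log(3|G|/\delta)}\le C\sqrt M,\qquad \kappa=\frac{\delta}{6L},\qquad \theta=\frac{8Q^3\epsilon}{\kappa}.$$

**Step 1: one RKHS function detects every large value of $\rho$.** Write $\phi_u(\omega)=1-\cos\langle\omega,u\rangle$. For a vector $u_l$ with $\rho(u_l)>0$, define
$$\chi_l=\phi_{u_l}/\rho(u_l),\qquad d_l(u)=\Big(\int\phi_u\chi_l\,d\Lambda\Big)^{1/2}.$$
Since $\chi_l\ge0$, the function $d_l$ is even and subadditive, as in Lemma 1(1). Cauchy–Schwarz gives $d_l\le\sqrt\rho$, with equality at $u_l$.

Choose $u_1,u_2,\dots\in[-2,2]^D$ for as long as possible, subject to
$$\rho(u_i)>\theta,\qquad d_l(u_i)\le\frac{\sqrt\theta}{2Q}\quad\text{for all }l<i.$$

Suppose that $Q$ vectors have been chosen. The sums over two distinct subsets differ by a vector $u=\pm u_l+\sum_{i>l}s_iu_i$ with $s_i\in\{-1,0,1\}$. Hence
$$\sqrt{\rho(u)}\ge d_l(u)\ge d_l(u_l)-\sum_{i>l}d_l(u_i)>\sqrt\theta/2.$$
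By (4) and $\theta\ge\epsilon$, the $2^Q$ subset sums are more than $\epsilon/(4b_1)$ apart. They lie in $[-2Q,2Q]^D$, which holds at most $(1+16Qb_1/\epsilon)^D$ such points. This contradicts the choice of $Q$, so the selection stops earlier.

Put
$$\chi=\frac1Q\sum_l\chi_l,\qquad \psi(u)=\int\cos\langle\omega,u\rangle\,\chi(\omega)\,\Lambda(d\omega),\qquad \Psi(u)=\psi(0)-\psi(u).$$
Every translate of $\psi$ has RKHS norm at most $\|\chi\|_{L^2(\Lambda)}\le1$. Also $\Psi=Q^{-1}\sum_ld_l^2\ge0$. Since no further vector can be chosen,
$$|u|\le2\ \text{ and }\ \rho(u)>\theta\quad\Longrightarrow\quad\Psi(u)>\frac{\theta}{4Q^3}=\frac{2\epsilon}{\kappa}.\tag{5}$$

**Step 2: shifting at the maximiser.** Order $G$. For $c\in G$, let $A_c$ be the set of functions whose first maximiser on $G$ is $c$. Let $\mathcal E_c$ be the event that $f-\kappa\psi(\cdot-c)\in A_c$. On $\mathcal E_c$,
$$f(c)-f(x)\ge\kappa\Psi(x-c)\ge0\qquad\text{for all }x\in G,\tag{6}$$
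and the first inequality is strict when $x$ precedes $c$. Thus $\mathcal E_c$ implies $f\in A_c$, so the events $\mathcal E_c$ are disjoint.

Restricting the expectation in (3) to $\{\xi\le L\}$ gives
$$\mathbb P(\mathcal E_c)\ge e^{-2\kappa L}\big(\mathbb P(f\in A_c)-e^{-L^2/2}\big).$$
Sum over $c$. Then (6) holds for some $c$ with probability at least $e^{-\delta/3}(1-\delta/3)\ge1-2\delta/3$.

**Step 3: proof of (a).** Assume (6) and the Lipschitz bound. If $x\in\mathcal N(\epsilon)$, then $f(c)-f(\tilde x)\le2\epsilon$. By (5) and (6), $\rho(\tilde x-c)\le\theta$. By (4), $\rho(x-\tilde x)\le\epsilon\le\theta$. The same bounds hold for $x'\in\mathcal N(\epsilon)$. Subadditivity gives
$$\rho(x-x')\le16\theta\le CM^4\epsilon/\delta.$$

**Step 4: proof of (b).** Consider the pairs $x_+,x_-\in G$ with $\rho((x_+-x_-)/2)\le4\epsilon$. Each variable
$$f(x_+)+f(x_-)-2f\big((x_++x_-)/2\big)$$
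has standard deviation at most $8\epsilon$. With probability at least $1-\delta/3$, all of them are at most $8\sqrt2L\epsilon$ in absolute value.

Rounding $x^*\pm u$ to $G$ produces such a pair, by (4) and subadditivity. On the Lipschitz event, rounding changes the second difference by at most $4\epsilon$. Therefore
$$f(x^*+u)\ge2f^*-f(x^*-u)-CM\epsilon\ge f^*-CM\epsilon.\qquad∎$$

## C Proof for Lemma 4

If $m_F=0$, then $\theta_1(F)<2n^{-2p}$ for large $n$, and both claims follow.

Otherwise it suffices to prove the claims with $h=(\ell/N)^{1/m_F}$, because $m_F\le\min\{m,d_e\}$. Note that $n^{-2p}\le h^2$. Let $\bar v=v_F^{1/m_F}$. This function is non-decreasing. By (4) and the definition of $B_F$,
$$\bar v(\epsilon)\le\sqrt\epsilon\quad(\epsilon>0),\qquad \bar v(\epsilon)\ge\epsilon/b_1\quad(0<\epsilon\le1).$$
The tests defining the tolerances are $\bar v(\theta)\ge h$ and $\bar v(\theta)\ge h\bar v(K^3\theta_j)$. Hence
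$$\theta_1\le2b_1h,\qquad \theta_{j+1}\le2\max\{b_1h\,\bar v(K^3\theta_j),\,h^2\}.\tag{7}$$
In particular,
$$\theta_2\le2\max\{b_1K^{3/2}h\sqrt{\theta_1},\,h^2\}.\tag{8}$$
This proves the cases $p=1$ and $p=2$. For $p\ge3$ there are two possibilities.

- **Case $K^3\theta_2\le\theta_1/2$.** Then $\theta_1/2$ belongs to $\Theta$ and fails the first test. Thus $\bar v(K^3\theta_2)<h$, and (7) gives $\theta_3\le2b_1h^2$.
- **Case $\theta_1<2K^3\theta_2$.** Substituting (8) and solving for $\theta_1$ gives $\theta_1\le16b_1^2K^9h^2$.

The tolerances are non-increasing in $j$, so either case bounds $\theta_p$. ∎

## D Proof for Lemma 5

All limits are as $n\to\infty$. By Lemma 4, we may assume that $2K\theta_0\le n^{-1/(2m)}\le\frac12$ and $\sqrt{\theta_0}\le1/(2\ell)$.

**Events for the path.** Apply Lemma 3 with failure probability $\ell^{-2}$ at each of the $O(\ell)$ powers of two in $[n^{-2p},\frac12]$. The factors in that lemma are then $O(\ell^6)$. So, with probability $1-o(1)$, the following hold for every $\epsilon$ in this interval.

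- (E1) If $x,x'\in\mathcal N(\epsilon)$, then $\rho(x-x')\le K\epsilon$.
- (E2) If $x^*$ is a maximiser, $x^*\pm u\in\mathcal X$ and $\rho(u)\le\epsilon$, then $x^*+u\in\mathcal N(K\epsilon)$.

Now let $\epsilon\to0$ in Lemma 3(a), with failure probability $\sqrt\epsilon$. Almost surely, any two maximisers $x,x'$ satisfy $\rho(x-x')=0$. Let $\mathcal M$ be the set of maximisers that lie in regular faces. By Lemma 1, it is non-empty, and its points in any one regular face are $\eta_0$-separated. So $|\mathcal M|$ is bounded by a constant.

By finiteness and compactness, the next two statements hold for almost every $f$ once $n$ is large. They therefore have probability $1-o(1)$.

- (E3) Every coordinate of every point of $\mathcal M$ either equals $\pm1$ or is more than $2/\ell$ from $\pm1$.
- (E4) For every regular face $F'$, each point of $\mathcal N(n^{-1/(2m)})\cap F'$ is within $\eta_0$ of $\mathcal M\cap F'$.

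Assume (E1)–(E4) and the event of Lemma 2.

**The first batch.** Let $x^*\in\mathcal M$, and let $F^*$ be the smallest face containing it. By (E3), $x^*\pm B_{F^*}(\theta_1(F^*))\subset F^*$. Each draw from $\Pi F^*$ falls in $\Pi(x^*+B_{F^*}(\theta_1(F^*)))$ with probability at least $\ell/N$. All $N$ draws miss with probability at most $1/n$. By (E2), except with probability $O(1/n)$,
$$\Delta_1\le K\theta_1(F^*)\le K\theta_0\qquad\text{for every }x^*\in\mathcal M.\tag{9}$$

**The choice of face.** When step 2 is executed, $r_t\le2K\theta_0$. Hence $\bar x\in\mathcal N(n^{-1/(2m)})$. By (E4), some $x^*\in\mathcal M$ shares a regular face with $\bar x$ and is within $\eta_0$ of it. Then (E1) and Lemma 1(3) give
$$|\bar x-x^*|\le\big(Kn^{-1/(2m)}/c_0\big)^{1/2}\le\frac1{2\ell}.$$
By (E3), $F$ is the smallest face containing $x^*$. Moreover,
$$\{u\in E_F:|u|\le1/(2\ell)\}\subset W-x^*\subset\{u\in E_F:|u|\le\eta_0\}.\tag{10}$$
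Write $\theta_j=\theta_j(F)$ for $j\ge1$. By (9), $\Delta_1\le K\theta_1$.

**Later batches.** Suppose that $\Delta_j\le K\theta_j$ and that batch $j+1$ is opened in round $t$. Then $x_t\in\mathcal N(2K\theta_j)$, so (E1) gives $\rho(x_t-x^*)\le2K^2\theta_j$. We claim that
$$x^*+B_F(\theta_{j+1})\subset\mathcal R\subset x^*+B_F(K^3\theta_j).$$
The first inclusion follows from (10) and subadditivity. For the second, let $x\in\mathcal R$. Subadditivity gives $\rho(x-x^*)\le18K^2\theta_j$. By (10) and Lemma 1(3), $|x-x^*|^2\le18K^2\theta_j/c_0$. Both bounds are at most $K^3\theta_j$ for large $n$.

If $\theta_{j+1}=\theta_j$, then $\Delta_{j+1}\le K\theta_{j+1}$ already holds. Otherwise, given $f$ and the past, each new draw falls in $\Pi(x^*+B_F(\theta_{j+1}))$ with probability at least
$$v_F(\theta_{j+1})/v_F(K^3\theta_j)\ge\ell/N.$$
Except with probability $1/n$, some draw does so. Then (E2) and (E3) give $\Delta_{j+1}\le K\theta_{j+1}$.

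The total exceptional probability is $o(1)$, which is at most $\delta/2$ for large $n$. ∎

## E Proof for Theorems 1 and 2

**Theorem 1 and Theorem 2(a).** Let $n$ be large, and assume the conclusions of Lemmas 2 and 5. Put $\bar\epsilon=K\max_F\theta_p(F)$. There are three kinds of round.

- At most $p-1$ rounds open a batch. In each, $r_t\le2K\theta_0\le1$.
- If $j<p$ and no batch is opened, then $w_t>\Delta_j$. Hence $r_t\le2w_t$.
- If the round starts with $j=p$, then $r_t\le w_t+\bar\epsilon$.

By (2) and Cauchy–Schwarz,
$$R_T\le p+2\sum_{t\le T}w_t+T\bar\epsilon\le p+4+2\sqrt{C_1\beta_TT\gamma_T}+T\bar\epsilon.$$
Lemma 4 gives $\bar\epsilon\le C\ell^{72}n^{-c_p/\min\{m,d_e\}}$, which proves both statements for large $n$. For the finitely many remaining $n$, the Lipschitz bound of Lemma 2 bounds each $r_t$ by a constant. Enlarging $C$ covers these cases.

**Theorem 2(b).** As above, we may take $n$ large. The fourth moment gives $\rho(u)\le C|u|^2$. In the notation of Section C, $\bar v(\epsilon)\ge c\sqrt\epsilon$ for $\epsilon\le1$. Hence
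$$\theta_1\le Ch^2,\qquad \theta_{j+1}\le C\max\{K^3h^2\theta_j,\,n^{-2p}\},$$
and so $\bar\epsilon=\mathcal O^*(n^{-2p/m})$.

Every round that opens no batch has $r_t\le2\bar\epsilon$ or $r_t\le2w_t$. We treat the second kind by localising the information gain, in the manner of Iwazaki (2025) and Zheng (2026).

Rounds with $r_t\le\max\{4t^{-2},T^{-1/2}\}$ contribute $O(\sqrt T)$. Group the others by $r_t\in(\epsilon/2,\epsilon]$, where $\epsilon\ge T^{-1/2}$ is a power of two. In such a group,
$$1\ge\sigma_{t-1}(x_t)\ge s:=\frac{\epsilon}{16\sqrt{\beta_T}}.$$
In particular, only $\mathcal O^*(1)$ values of $\epsilon$ can occur.

For the analysis, move each query to a regular face by Lemma 1(2). This changes neither function values nor covariances. Split the regular faces into $O(1)$ pieces of diameter at most $\eta_0$. Apply Lemma 3(a) at each possible $\epsilon\le\frac12$, with total failure probability $\delta$. By Lemma 1(3), the part of $\mathcal N(\epsilon)$ in each piece has diameter $\mathcal O^*(\sqrt\epsilon)$. For $\epsilon>\frac12$ this is automatic. Thus, for any fixed $\eta>0$, each group is covered by $\mathcal O^*(1)$ cubes of side $\eta\sqrt s$.

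Suppose that one cube contains $J$ queries of the group. Given $f$ and $\nabla f$ at one point of the cube, the variance throughout it is at most $C\eta^4s^2$, by Taylor's formula and the fourth moment. The kernel matrix of these queries is therefore a sum of two positive semidefinite matrices. One has rank at most $D+1$ and trace at most $J$. The other has trace at most $CJ\eta^4s^2$.

Discarding all other observations only increases posterior variances. So (2) gives
$$Js^2\log(1+\sigma^{-2})\le(D+1)\log(1+T\sigma^{-2})+CJ\eta^4s^2\sigma^{-2}.$$
For a small fixed $\eta$, this yields $J=\mathcal O^*(\epsilon^{-2})$. Each group contributes $\mathcal O^*(1/\epsilon)\le\mathcal O^*(\sqrt T)$. ∎

## F Proof for Theorem 3

### The prior

Let $k_0=\varphi*\varphi$, where $\varphi$ is smooth, even, supported in $(-\frac12,\frac12)^D$, and has unit $L^2$ norm. A field $g\sim\mathcal{GP}(0,k_0)$ has smooth paths and unit variance. Its restrictions to sets at distance at least one are independent. At any point, $\nabla g$ is non-degenerate and independent of the value of $g$.

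Let $\|g\|_\lambda$ be the supremum over $\lambda\mathcal X$ of $|g|+\sum_j|\partial_jg|+\sum_{j,l}|\partial_j\partial_lg|$. Fernique's theorem on unit cubes and a union bound give $\mathbb E\|g\|_\lambda\le C\sqrt{\log\lambda}$ for $\lambda\ge2$.

Take independent copies $g_i,g_i'$ of $g$. Take integers $\lambda_i$ with $\lambda_1\ge100D$, $\lambda_{i+1}\ge\lambda_i^2$ and $\ell_i:=\log\lambda_i\ge4^i$. A further growth condition is imposed below. With $\lambda_i'=\lambda_i^{3/2}$, define
$$f(x)=\sum_{i\ge1}\left(\frac{g_i(\lambda_ix)}{\lambda_i\ell_i}+\frac{g_i'(\lambda_i'x)}{\lambda_i'\ell_i}\right).$$
This process is stationary and has variance at most one. The $i$th term has expected $C^1(\mathcal X)$ norm $O(2^{-i})$. So the series converges in $C^1(\mathcal X)$, and Fernique's theorem gives Assumption 1.

Fix a large $i$ and drop the index. In this section $\ell=\log\lambda$, and $\lesssim$ hides a factor $\ell^{C}$ with $C=C(D)$. Write $f=f_0+f_1+f_2+f_3$. Here $f_0$ collects the earlier terms, $f_3$ collects the later terms, and
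$$f_1(x)=\frac{g(\lambda x)}{\lambda\ell},\qquad f_2(x)=\frac{g'(\lambda'x)}{\lambda'\ell}.$$

The spectral measure of $f_0$ has a density. So the function $\rho$ of $f_0$ is at least a constant times $|u|^2$ for $|u|\le2$. By Lemma 3(a), $f_0$ almost surely has a unique maximiser $x_0$.

For each coordinate, consider the $2\lambda_1+1$ sections of $\mathcal X$ on which that coordinate is a multiple of $1/\lambda_1$. The maxima of $f_0$ on these sections are independent and identically distributed. If $x_0$ lies on a facet, that facet has strictly the largest maximum. Hence $x_0$ is interior with probability at least $1-2D/(2\lambda_1+1)\ge0.99$.

Choose each $\lambda_i$ large enough, given its predecessors, that the following hold together with probability at least $0.98$.

- (G1) The point $x_0$ is at least $1/\ell$ from the boundary, and $\sum_{j,l}|\partial_j\partial_lf_0|\le\ell$ on $\mathcal X$.
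- (G2) The set $U=\{x\in\mathcal X:f_0(x)\ge f_0(x_0)-2/\lambda\}$ has diameter at most $\ell^4\lambda^{-1/2}$.

For (G2), apply Lemma 3(a) to $f_0$ with failure probability $1/\ell$. Next, $\mathbb E\sup_{\mathcal X}|f_3|=O(\lambda^{-2})$. Markov's inequality therefore gives, with probability $1-o(1)$ as $i\to\infty$:

- (G3) $\|g\|_\lambda\le\ell$, $\|g'\|_{\lambda'}\le\ell$, and $\sup_{\mathcal X}|f_3|\le1/(\lambda'\ell^2)$.

On these events, $U$ is at least $1/(2\ell)$ from the boundary.

### Necessary conditions for near-optimality

Put $\epsilon_1=1/(\lambda\ell^2)$ and $\epsilon_2=1/(\lambda'\ell^2)$. We run one argument at two scales, taking
$$(\phi,\mu,\tilde g,H)=\begin{cases}(f_0,\ \lambda,\ g,\ \ell),& j=1,\\ (f_0+f_1,\ \lambda',\ g',\ 2\lambda),& j=2.\end{cases}$$
Let $A=1/(\mu\ell)$, so that $\epsilon_j=A/\ell$. Under (G1)–(G3), in both cases:

- $f$ differs from $\phi+A\tilde g(\mu\,\cdot)$ by at most $\epsilon_j$;
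- the absolute second derivatives of $\phi$ sum to at most $H$;
- every maximiser of $\phi$ lies in $U$, and so is interior.

On the cube of half-side $\sqrt{\epsilon_j/H}$ around a maximiser of $\phi$, we thus have $\phi\ge\max\phi-\epsilon_j$. This cube contains $J_j=\lfloor\mu\sqrt{\epsilon_j/H}\rfloor^D$ points that are $1/\mu$ apart and are chosen independently of $\tilde g$. Note that $J_1\gtrsim\lambda^{D/2}$ and $J_2\gtrsim\lambda^{D/4}$.

Let $\bar\Phi$ be the standard normal tail, and define $\zeta_j$ by $\bar\Phi(\zeta_j)=\ell/J_j$. Except with probability $e^{-\ell}$, the field $\tilde g(\mu\,\cdot)$ is at least $\zeta_j$ at one of these points. In that case,
$$f^*\ge\max\phi+A(\zeta_j-2/\ell).$$
Let $\mathcal G$ be the event that this holds at both scales, together with (G1)–(G3). Then $\mathbb P(\mathcal G)\ge0.98-o(1)$.

On $\mathcal G$, every $x\in\mathcal N(\epsilon_j)$ satisfies $\phi(x)+A\tilde g(\mu x)\ge\max\phi+A(\zeta_j-4/\ell)$. Since $\tilde g\le\ell$, it follows that
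$$\tilde g(\mu x)\ge\zeta_j-4/\ell,\qquad \phi(x)\ge\max\phi-1/\mu.$$
In particular, $\mathcal N(\epsilon_2)\subset\mathcal N(\epsilon_1)\subset U$.

A step of length $(\mu H)^{-1/2}$ from $x$ along any axis stays in $\mathcal X$, and it raises $\phi$ by at most $1/\mu$. Taylor's formula gives $|\nabla\phi(x)|\le\frac32\sqrt{H/\mu}$. Consequently, every point $c$ within $\epsilon_j$ of $\mathcal N(\epsilon_j)$ satisfies both
$$\mathsf H_j(c):\ \tilde g(\mu c)\ge\zeta_j-5/\ell,\qquad\qquad \mathsf S_j(c):\ |\nabla\phi(c)|\le2\sqrt{H/\mu}.$$

We now bound the probabilities of these conditions at a fixed $c$, without conditioning on $\mathcal G$. Since $\zeta_j\asymp\sqrt\ell$, we have $\bar\Phi(\zeta_j-5/\ell)\le2\bar\Phi(\zeta_j)$ for large $i$. The vectors $\nabla f_0(c)$ and $\nabla g(\lambda c)$ have densities bounded uniformly in $c$ and $i$. Also $\nabla f_1(c)=\nabla g(\lambda c)/\ell$. Hence
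$$\mathbb P(\mathsf H_1(c)),\ \mathbb P(\mathsf S_1(c))\lesssim\lambda^{-D/2},\qquad \mathbb P(\mathsf H_2(c)),\ \mathbb P(\mathsf S_2(c)\mid f_0)\lesssim\lambda^{-D/4}.\tag{11}$$

Let $G_j$ be a regular $\epsilon_j$-dense grid in $\mathcal X$ with spacing of order $\epsilon_j$. Let $U^+$ be the cube of half-side $2\ell^4\lambda^{-1/2}$ around $x_0$. The part of an affine $d$-dimensional subspace in a cube of side $s$ is covered by $O((1+s/\epsilon)^d)$ balls of radius $\epsilon$. So each subspace passes

1. within $3/\lambda$ of $\lesssim\lambda^d$ points of $G_1$;
2. within $\epsilon_2$ of $\lesssim\lambda^d$ points of $G_2\cap U^+$;
3. within $1/\lambda$ of $\lesssim\lambda^{d/2}$ points of $G_1\cap U^+$.

From now on, fix the internal randomness of the strategy and the noise sequence. Both are independent of $f$.

### One batch

Let $n=\lfloor\lambda^m\ell^{-C'}\rfloor$, with $C'$ a large constant. The first batch is deterministic. The events $\mathsf H_1(c)$ and $\mathsf S_1(c)$ are independent.

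Count the points of $G_1$ that are within $3/\lambda$ of the first batch and satisfy both events. By (11) and the first counting bound, their expected number is $\lesssim n\lambda^{d-D}$. This is $o(1)$ when $C'$ is large enough. So, on $\mathcal G$ and outside an event of probability $o(1)$,
$$\text{the first batch is more than }2/\lambda\text{ away from }\mathcal N(\epsilon_1).\tag{12}$$
If $p=1$, every round therefore has $r_t>\epsilon_1\gtrsim n^{-1/m}$.

### Two batches

Keep the same $n$. Condition on $f_0$, on $f_3$, and on the restrictions of $f_1$ and $f_2$ to the first batch. This determines the second batch and $U^+$.

If $c$ is more than $1/\lambda$ from the first batch, then $g(\lambda c)$, $\nabla g(\lambda c)$ and $g'(\lambda'c)$ are independent of this information and of one another. By (11), the conditional probability of $\mathsf H_1(c)\cap\mathsf S_2(c)\cap\mathsf H_2(c)$ is $\lesssim\lambda^{-D}$.

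Count the points of $G_2\cap U^+$ that are more than $1/\lambda$ from the first batch, are within $\epsilon_2$ of the second, and satisfy these three conditions. By the second counting bound, their expected number is $\lesssim n\lambda^{d-D}$, which is again $o(1)$.

On $\mathcal G$ and (12), any point of $\mathcal N(\epsilon_2)$ on the second batch would produce such a grid point. So, outside a further event of probability $o(1)$, neither batch meets $\mathcal N(\epsilon_2)$. Every round then has $r_t>\epsilon_2\gtrsim n^{-3/(2m)}$.

### Any number of batches

Now let $n=\lfloor\lambda^{m/2}\ell^{-C'}\rfloor$, and condition on $f_0,f_2,f_3$. Call $c\in G_1\cap U^+$ *visited* if the strategy ever opens a subspace at distance less than $1/\lambda$ from $c$.

Until the first visit, the strategy sees $f_1$ only at distance at least $1/\lambda$ from $c$. Whether $c$ is visited is therefore determined by $f_1$ on that region. Hence it is independent of $\mathsf H_1(c)$.

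By the third counting bound, $\lesssim n\lambda^{d/2}$ points are visited. By (11), the expected number of visited points satisfying $\mathsf H_1$ is $\lesssim n\lambda^{(d-D)/2}$, which is $o(1)$. On $\mathcal G$, a subspace meeting $\mathcal N(\epsilon_1)$ would visit such a point. So, on $\mathcal G$ and outside an event of probability $o(1)$, every round has $r_t>\epsilon_1\gtrsim n^{-2/m}$.

In all three cases $\ell\asymp\log n$, and the conclusion has probability at least $0.98-o(1)$, uniformly over strategies. Each large $i$ supplies one value of $n$. ∎

## G Proof for Proposition 1

Let $L_0=Db\sqrt{\log(4Da/\delta)}$. By Lemma 3(a), there is a number $A\ge16$, with $A=\mathcal O^*(D^4/(c_0\delta))$, that has the following property. For each fixed $\epsilon\ge n^{-2}$, the set $\mathcal N(2\epsilon)$ has diameter at most $\sqrt{A\epsilon}$ with probability at least $1-\delta/(2p)$. For $\epsilon>\frac14$ this holds because $\mathcal X$ has diameter two.

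Put
$$q=\lfloor(n/p)^{1/m}\rfloor,\qquad \epsilon_0=1,\qquad \epsilon_{j+1}=L_0\sqrt{A\epsilon_j}/q.$$
Then $\epsilon_j=(L_0\sqrt A/q)^{2-2^{1-j}}\ge n^{-2}$.

Query as in step 1 of Algorithm 1. Batch $j+1$ consists of the centres of the $q^m$ congruent sub-boxes of
$$\{z\in\mathcal Z:|z-\hat z_j|\le\sqrt{A\epsilon_j}\}.$$
The first batch uses $\hat z_0=0$, so its box is $\mathcal Z$. For $1\le j<p$, open batch $j+1$ after the first round that has $j$ open batches and $w_t\le\epsilon_j$. It uses $\hat z_j=\Pi x_t$.

The proof of Lemma 2 applies unchanged. Assume its event and the diameter bounds at $\epsilon_1,\dots,\epsilon_{p-1}$. Together they have probability at least $1-\delta$.

Fix a maximiser $x^*$. If the box of batch $j$ contains $\Pi x^*$, the Lipschitz bound gives $\Delta_j\le\epsilon_j$. The query that triggers the next batch then lies in $\mathcal N(2\epsilon_j)$, so the next box also contains $\Pi x^*$. By induction, $\Delta_j\le\epsilon_j$ for every open batch.

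A round that opens a batch costs at most $2L_0$. As in Section E,
$$R_T\le2pL_0+2\sum_{t\le T}w_t+T\epsilon_p.$$
Finally, $q^{2^{1-p}}\le2$ and $q\ge n^{1/m}/(2p)$. Hence $\epsilon_p\le8p^2L_0^2A\,n^{-2/m}$, and (2) completes the proof. ∎
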